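# A Cotype Barrier for One-Round Kernel Density Estimation under Metric-based Local Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhou et al. [2024] answer kernel density estimation (KDE) queries under metric-based local differential privacy (mLDP) with a budget that depends on neither the dimension nor the number of users. They treat the Euclidean, Manhattan and angular distances, and we ask which other norms allow such a guarantee. Fix a continuous, non-increasing kernel profile that falls from 1 to 0, and an additive error below $1/2$. For every norm on $\mathbb R^m$ with cotype-2 constant $K$, we prove that an accurate one-round protocol satisfies
$$(\varepsilon+\log 2n)\log 2n=\Omega(K^2).$$
Here $n$ is the number of users, $\varepsilon$ is the privacy loss between points one bandwidth apart, and privacy may fail with probability at most $1/(160n)$. For each fixed $2<p\le\infty$ and every $\varepsilon\ge1$, we give a matching $\varepsilon$-LDP protocol for the $l_p$ norm, which is not computationally efficient. For these norms, with no privacy failure, the optimal $\log 2n$ is therefore $\Theta(1+K^2/(K+\varepsilon))$, where $K=m^{1/2-1/p}$.

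## 1 INTRODUCTION

A server often needs to know how many of its users resemble a given point, while the users do not want to disclose their records. Local differential privacy (LDP) has each user randomize her record before sending it. Its metric-based relaxation [Chatzikokolakis et al., 2013] lets the privacy loss grow with the distance between two records.

Resemblance is commonly measured by the kernel density of a data set $\mathcal D$ of $n$ points in $\mathbb R^m$ at a query $q$,
$$\mathrm{KDE}_{\mathcal D}(q)=\frac1n\sum_{x\in\mathcal D}k(x,q).$$
Zhou et al. [2024] estimate it in one round by combining locality-sensitive hashing (LSH) with generalized randomized response (GRR). Their Theorem 3 attains error $\alpha$ with failure probability $\eta$ at a budget of $O(\log(1/\eta)/\alpha^2)$, for any $m$ and $n$. Their Appendix D carries the method over to other distances that have an LSH family.

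One might hope to dispense with the LSH family, since the model offers three resources that a distance sketch lacks. Reports may be long, distant points need little protection, and errors can be averaged over many users. We show that for many norms these resources help very little. For $l_p$ with $p>2$, a population polynomial in $m$ lowers the necessary budget only from order $m^{1-2/p}$ to order $m^{1-2/p}/\log m$.

### 1.1 MAIN CONTRIBUTIONS

Our results concern one-round protocols for data anywhere in $\mathbb R^m$. Constants depend on the kernel profile and the error $\alpha<1/2$, and in the upper bound also on $p$.

- **A lower bound for every norm.** If points within one bandwidth are $(\varepsilon,\eta)$-indistinguishable and $\eta\le1/(160n)$, then $(\varepsilon+\log2n)\log2n=\Omega(K^2)$. Reports and estimators are arbitrary. (Section 3)
- **A matching protocol for $l_p$, $2<p\le\infty$.** For $\varepsilon\ge1$, it satisfies ordinary $\varepsilon$-LDP. It uses shared randomness and is not computationally efficient. (Section 4)

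For these $l_p$ norms and $\eta=0$, the least number $n^*$ of users is as follows.

| Budget | $\log 2n^*$ |
|---|---|
| $1\le\varepsilon\le m^{1/2-1/p}$ | $\Theta(m^{1/2-1/p})$ |
| $m^{1/2-1/p}\le\varepsilon\le m^{1-2/p}$ | $\Theta(m^{1-2/p}/\varepsilon)$ |
| $\varepsilon\ge m^{1-2/p}$ | $\Theta(1)$ |

The main new tool is a data-processing inequality for random walks with a complex jump probability (Lemmas 2 and 3). It gives useful bounds even when $e^\varepsilon$ is far larger than $n$, as happens in the middle row.

### 1.2 RELATED WORK

**Private KDE.** Mechanisms based on LSH or random features are known in the central model [Coleman and Shrivastava, 2021, Wagner et al., 2023, Backurs et al., 2024], in the shuffle model [Wagner, 2025] and under mLDP [Zhou et al., 2024]. Gorodissky and Wagner [2026] recently obtained kernel LSH and centrally private KDE for $\exp(-\|x-q\|_p)$ on bounded regions when $1<p\le2$. Our tight bounds cover the range $p>2$ in the local model.

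**Lower Bounds for One-Round LDP.** The closest lower bound is that of Edmonds et al. [2020]. For $\varepsilon$ below a constant, they characterize linear queries by an approximate factorization norm. They deduce a bound of $\exp(\Omega(\sqrt m))$ for conjunctions, which anticipates our case $p=\infty$ at small budgets. We know of no earlier superpolynomial bound for KDE with finite $p$, and no earlier tight trade-off at large budgets.

**Sketching Norms.** Estimating one $l_p$ distance for $p>2$ takes $\Omega(m^{1-2/p})$ bits of communication [Saks and Sun, 2002, Bar-Yossef et al., 2004]. This is the analogue of our bound at constant $n$. Andoni et al. [2015] characterize the norms with constant-size sketches. These results charge for total communication, so they cannot give a superpolynomial bound on the number of users.

**Sources of the Techniques.** Our hard instance compares long jumps along one axis with short steps along all axes. This comparison appears in the works just cited and in metric cotype [Mendel and Naor, 2008]. Lemma 2 was suggested by the $L^p$ theory of complex-time Markov semigroups [Liskevich and Perelmuter, 1995]. Lemma 5 is a variant of the dual polynomial of Špalek [2008]. Extrapolating in a noise parameter is familiar from population recovery [Moitra and Saks, 2013, Polyanskiy et al., 2017].

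Our protocol combines exponential scaling [Andoni, 2017], Chebyshev approximation as used for private marginals [Thaler et al., 2012], and hashing of a correlated sample [Braverman and Rao, 2011, Li and El Gamal, 2018].

## 2 PRELIMINARIES

**Kernels.** A *profile* is a continuous, non-increasing function $\kappa:[0,\infty)\to[0,1]$ with $\kappa(0)=1$ and $\kappa(t)\to0$ as $t\to\infty$. Examples are $e^{-t}$, $e^{-t^2}$ and the profiles of the $l_1$- and $l_2$-LSH kernels. A norm and a bandwidth $\omega$ give the kernel $k(x,q)=\kappa(\|x-q\|/\omega)$. All constructions below are scaled so that $\omega=1$.

**Cotype.** The *cotype-2 constant* of a norm is the least $K$ such that
$$\sum_i\|v_i\|^2\le K^2\,\mathbb E\Big\|\sum_i\pm v_i\Big\|^2$$
for every finite family of vectors, with independent uniform signs. For $l_p$ on $\mathbb R^m$ with $p\ge2$, it equals $m^{1/2-1/p}$. The unit vectors give the lower bound, and $\|z\|_p\le\|z\|_2\le m^{1/2-1/p}\|z\|_p$ gives the upper bound.

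**Protocols and Privacy.** A *one-round protocol* draws a public seed $S$ independently of the data. User $j$ computes a report $Y_j$ from $S$, her point $x_j$ and her own coins. Different users may follow different rules. The server answers a query $q$ from $(S,Y_1,\dots,Y_n)$.

**Definition 1 (Accuracy).** *A protocol for $n$ users is $\alpha$-accurate if, for every data set of size $n$ and every $q$, its answer is within $\alpha$ of $\mathrm{KDE}_{\mathcal D}(q)$ with probability at least $2/3$.*

**Definition 2 (Privacy at the bandwidth).** *Let $P_{j,x}$ be the law of $(S,Y_j)$ when $x_j=x$. A protocol is $(\varepsilon,\eta)$-private at the bandwidth if*
$$P_{j,x}(E)\le e^\varepsilon P_{j,x'}(E)+\eta$$
*for all $j$, all events $E$ and all $x,x'$ with $\|x-x'\|\le\omega$.*

Zhou et al. [2024] use $(d_\chi,\eta)$-mLDP with $d_\chi(x,x')=\mu\|x-x'\|+\delta$. We take this notion in the form that they prove: for each pair $x,x'$, outside a set of seeds of probability $\eta$, every output has likelihood ratio at most $e^{d_\chi(x,x')}$. It implies Definition 2 with $\varepsilon=\mu\omega+\delta$. Ordinary $\varepsilon$-LDP is the case $\mu=\eta=0$, $\delta=\varepsilon$.

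The GRR mechanism [Kairouz et al., 2016] on $R'$ symbols keeps its input with probability $\varrho=(e^\varepsilon-1)/(e^\varepsilon+R'-1)$ and otherwise outputs a uniform symbol. It is $\varepsilon$-LDP.

## 3 OUR LOWER BOUND

### 3.1 THE HARD INSTANCE

**Overview.** Each user starts at the query and takes many short steps whose sum is small. She also makes long jumps at a rate $t$ that the server does not see. Her kernel value is typically near 1 when $t=0$ and near 0 when $t$ is a large constant. We show that privacy makes the law of her report vary very smoothly with $t$. The server then cannot distinguish two distributions of $t$ whose first $O(\log n)$ moments agree.

**Construction.** Put $\gamma=(1/2-\alpha)/40$, $J=\lceil1/\gamma\rceil$ and $t_1=2\ln(1/\gamma)$. Choose $\rho\in(0,1]$ and $D\ge1$ with $\kappa(\rho/\sqrt\gamma)\ge1-\gamma$ and $\kappa(D)\le\gamma$. These numbers depend only on $\kappa$ and $\alpha$.

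By the definition of $K$, there are nonzero vectors $v_1,\dots,v_M$ with
$$\mathbb E\Big\|\sum_i\pm v_i\Big\|^2=1,\qquad \sum_i\|v_i\|^2\ge K^2/2.$$
Jensen's inequality gives $\|v_i\|\le1$. For $a\in\mathbb R^M$, define
$$X(a)=\rho\sum_ia_iv_i,\qquad \lambda_i=\frac{\|v_i\|^2}{\sum_l\|v_l\|^2},\qquad B_i=\Big\lceil\frac{2D}{\rho\|v_i\|}\Big\rceil\le\frac{3D}{\rho\|v_i\|}.$$
Let $b_i$ be uniform on $\{\pm B_i,\pm2B_i,\dots,\pm JB_i\}$, and let $V_i=\mathbb Eb_i^2$. With $c_0\le1/2$ the absolute constant of Lemma 2, set
$$\tau=\frac{c_0\rho^2K^2}{18J^2D^2},\qquad\text{so that}\qquad \tau\lambda_iV_i\le c_0\ \text{ for all }i. \tag{1}$$

For $0\le t\le\tau$, let $Z_t\in\mathbb Z^M$ have independent coordinates. Coordinate $i$ equals $+1$ or $-1$ with probability $1/8$ each, is a copy of $b_i$ (a *jump*) with probability $t\lambda_i/2$, and is 0 otherwise.

Let $Q_0$ be a cube in $\mathbb Z^M$. Let $Q_1$ be its enlargement by $J\max_iB_i$ on every side, and let $Q_2=Q_1+\{\pm\frac12\}^M$. Take $Q_0$ large enough that $|Q_1|\le|Q_2|\le2|Q_0|$. The query is $q=X(a)$ with $a$ uniform in $Q_0$. A *user of rate $t$* holds the point $X(a+Z_t)$.

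### 3.2 THEORETICAL ANALYSIS

All proofs are in Appendix B.

**Separation Analysis.** The rates $0$ and $t_1$ give very different kernel values.

**Lemma 1.** *We have $\mathbb E\,\kappa(\|X(Z_0)\|)\ge1-2\gamma$. If $t_1\le\tau$, then $\mathbb E\,\kappa(\|X(Z_{t_1})\|)\le3\gamma$.*

**Contraction Analysis.** Let $b$ be a symmetric integer random variable with finite support and $V=\mathbb Eb^2\ge1$. For $z\in\mathbb C$, a function $u$ on $\mathbb Z$ and a function $w$ on $\mathbb Z+\frac12$, define
$$T_zu(a)=u(a)+\frac{u(a-1)-2u(a)+u(a+1)}8+\frac z2\big(\mathbb Eu(a+b)-u(a)\big),$$
$$Aw(a)=\frac{w(a-\frac12)+w(a+\frac12)}2 .$$
For $z\in[0,1]$, $T_z$ is an averaging operator. For other $z$ it can increase the $l_1$ norm. The next lemma controls this increase through the potential
$$\Phi(u,W)=|u|^{1+\theta}W^{-\theta}.$$

**Lemma 2.** *There is an absolute constant $c_0\in(0,1/2]$ with the following property. Let $\theta\in(0,1]$, $\zeta=c_0\theta/V$ and $|z|\le\zeta$. For every finitely supported $u:\mathbb Z\to\mathbb C$ and every $w:\mathbb Z+\frac12\to(0,\infty)$,*
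$$\sum_a\Phi\big(T_zu(a),\,T_\zeta Aw(a)\big)\le\sum_a\Phi\big(u(a),\,(A\sqrt w)^2(a)\big).$$

The inequality has constant exactly 1, so it extends to any number of coordinates. On $M$ coordinates, $A$ denotes averaging over the shifts $\{\pm\frac12\}^M$. Let $T(t)$ apply $T_{t\lambda_i}$, with jump $b_i$, in each coordinate $i$. Then $T(t)$ is a polynomial in $t$, and $T(t)u(a)=\mathbb Eu(a+Z_t)$ for $t\in[0,\tau]$.

**Lemma 3.** *Let $u:\mathbb Z^M\to\mathbb C$ be finitely supported, and let $w\ge0$ be summable on $(\mathbb Z+\frac12)^M$. Suppose that $|u|\le\Gamma\,(A\sqrt w)^2$ pointwise, where $\Gamma\ge1$. Then for all complex $t$ with $0<|t|\le\tau$,*
$$\|T(t)u\|_1\le\Gamma^{|t|/\tau}\big(\|u\|_1+\|w\|_1\big).$$

**Indistinguishability Analysis.** Privacy at the bandwidth supplies the hypothesis of Lemma 3 with $\Gamma=8e^\varepsilon$, outside an event of probability at most $8\eta$.

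**Lemma 4.** *Suppose that the protocol is $(\varepsilon,\eta)$-private at the bandwidth, and fix a user $j$. There is a polynomial $F(t)$ with coefficients in an $L^1$ space such that:*

1. *for $t\in[0,\tau]$, $F(t)$ is within $8\eta$ in $L^1$ of the density of $(a,S,Y_j)$ when user $j$ has rate $t$;*
2. *for complex $t$ with $0<|t|\le\tau$, $\|F(t)\|_1\le4(8e^\varepsilon)^{|t|/\tau}$.*

The linear dependence of the exponent on $|t|$ is what handles large budgets. A uniform bound of $e^{O(\varepsilon)}$ on the disc would give only $\varepsilon+\log 2n=\Omega(K)$.

**Lemma 5.** *For every integer $r\ge1$, there are finitely supported distributions $\pi_0,\pi_1$ on $[0,5t_1r^2/\gamma]$ whose moments agree up to order $r$, with $\pi_0(\{0\})\ge1-\gamma$ and $\pi_1(\{t_1\})\ge1-\gamma$.*

Drawing the users' rates independently from $\pi_0$ or from $\pi_1$ gives the main result.

**Theorem 1.** *For every profile $\kappa$ and every $\alpha\in(0,1/2)$, there is $c>0$ such that the following holds for every $m$ and every norm on $\mathbb R^m$, with cotype-2 constant $K$. If a one-round protocol for $n$ users is $\alpha$-accurate and $(\varepsilon,\eta)$-private at the bandwidth, with $\varepsilon\ge0$ and $\eta\le1/(160n)$, then*
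$$(\varepsilon+\ln2n)\ln2n\ge cK^2 .$$
*In particular, this applies to $(d_\chi,\eta)$-mLDP protocols with $\varepsilon=\mu\omega+\delta$.*

Hence, for a fixed profile, the dimension-free guarantee of Zhou et al. [2024] can extend to a family of norms only if their cotype-2 constants are bounded.

## 4 OUR ALGORITHM

In this section the norm is $l_p$ with $2<p\le\infty$, so $K=m^{1/2-1/p}$. We write $z=x-q$. Constants may depend on $p$, $\kappa$ and $\alpha$.

### 4.1 THE MATCHING PROTOCOL

**Overview.** We approximate the kernel by a combination of probabilities that all coordinates of $z$ pass a randomized test. A short message lets the server run this test on a random $O(1/r)$ fraction of the coordinates. A polynomial of degree $O(r)$ then extrapolates to all coordinates, at the price of $e^{O(r)}$ users.

**Lemma 6.** *There are constants $\theta\in(0,1]$ and $C$, probability densities $g,\nu$ on $\mathbb R$ with $\{\nu>0\}=(-1,1)$, reals $c_1,\dots,c_N$ and positive random variables $s^{(1)},\dots,s^{(N)}$, none depending on $m$, with the following property. For an independent $Y\sim g$, put*
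$$\varphi_j(u)=\Pr\big[|u/s^{(j)}+Y|<1\big],\qquad \psi_j(u)=\mathbb E\int_{-1}^1g(y-u/s^{(j)})^{1+\theta}\nu(y)^{-\theta}\,dy .$$
*Then for all $z\in\mathbb R^m$,*
$$\Big|\kappa(\|z\|_p)-\sum_jc_j\prod_i\varphi_j(z_i)\Big|\le\frac\alpha{16},\qquad \max_j\sum_i\big(\psi_j(z_i)-1\big)\le C(K^2+\|z\|_2^2).$$

**Parameters.** Fix an integer $r\ge2$. Put $\gamma'=\alpha/(16\sum_j|c_j|)$ and $d=r\lceil\log_2(2/\gamma')\rceil$. With $\mathrm{Ch}_d$ the Chebyshev polynomial of the first kind, define
$$\sum_{l=0}^da_ly^l=\frac{\mathrm{Ch}_d\big(y/(1-r^{-2})\big)}{\mathrm{Ch}_d\big(1/(1-r^{-2})\big)},\qquad \beta_l=1-(1-r^{-2})^l,\qquad B=\sum_{j,l}|c_ja_l|. \tag{2}$$
Choose $D\ge 1$ with $\kappa(D)\le\alpha/16$. The remaining parameters $L,R,\Lambda$ are set in the proof of Lemma 8.

We also use the 2-stable LSH family, whose collision probability is a fixed, strictly decreasing function of Euclidean distance divided by bucket width [Datar et al., 2004]. We take width $DK$ and map each bucket to an independent uniform bit. The bits of two points at distance $DK$, or $2DK$, then agree with probability $p_1$, or $p_2$, where $p_1>p_2$ are absolute constants.

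**Algorithm 1: Report Construction**

*Public seed, drawn independently for each user:*

1. Draw a pair $(j,l)$ with probability $|c_ja_l|/B$.
2. Put each coordinate into a set $I$ independently with probability $\beta_l$. Draw independent copies $s_i$ of $s^{(j)}$ for $i\in I$.
3. Draw a unit-rate Poisson process on $\mathbb R^I\times(0,\infty)$, with independent uniform labels in $\{1,\dots,R\}$ on its points.
4. Draw $L$ independent one-bit LSH functions.

*User with point $x$:*

5. Select the point $(y,t)$ minimizing $t/g_x(y)$, where $g_x(y)=\prod_{i\in I}g(y_i-x_i/s_i)$.
6. Form the message consisting of its label and the $L$ hash bits of $x$. Report it through GRR on $R'=R2^L$ symbols.

**Algorithm 2: Query Processing**

*For each user, with $\nu_q(y)=\prod_{i\in I}\nu(y_i-q_i/s_i)$:*

1. For any possible message, let $Q\in\{0,1\}$ indicate that some point with $t\le\Lambda\nu_q(y)$ carries its label.
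2. Let $G\in\{0,1\}$ indicate that more than $L(p_1+p_2)/2$ of its bits agree with those of $q$.
3. Give the message the score $\sigma=B\,\mathrm{sign}(c_ja_l)\,GQ$. Let $\bar\sigma$ be the average score of all $R'$ messages.
4. Compute $\hat\sigma=\big(\sigma(\text{report})-(1-\varrho)\bar\sigma\big)/\varrho$.

*Return the average of $\hat\sigma$ over the users.*

### 4.2 THEORETICAL ANALYSIS

**Privacy Analysis.** For every seed, the report is an output of GRR. The protocol is therefore $\varepsilon$-LDP.

**Approximation Analysis.** The next two lemmas concern the message before GRR is applied.

**Lemma 7.** *Conditionally on $(j,l)$,*
$$\Big|\mathbb EQ-\prod_i\big(1-\beta_l+\beta_l\varphi_j(z_i)\big)\Big|\le\frac\Lambda R+\Lambda^{-\theta}\exp\big(C\beta_l(K^2+\|z\|_2^2)\big).$$

**Lemma 8.** *We have $B=e^{O(r)}$. The parameters can be chosen so that $\ln R'=O(r+K^2/r)$ and $|\mathbb E\sigma-k(x,q)|\le\alpha/2$ for all $x,q$.*

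**Complexity Analysis.** Optimizing $r$ gives the number of users.

**Theorem 2.** *Fix $p\in(2,\infty]$, a profile $\kappa$ and $\alpha\in(0,1/2)$. There is $C'$ such that, for all $m$ and all $\varepsilon\ge1$, some one-round $\varepsilon$-LDP protocol is $\alpha$-accurate for the $l_p$ kernel whenever*
$$n\ge\exp\Big(C'\Big(1+\frac{K^2}{K+\varepsilon}\Big)\Big).$$

**Corollary 1.** *In the setting of Theorem 2, let $0\le\eta\le1/2$. Let $n^*$ be the least $n$ for which some $\alpha$-accurate one-round protocol is $(\varepsilon,\eta)$-private at the bandwidth. Then*
$$\ln2n^*=\Theta\Big(1+\min\Big\{\frac{K^2}{K+\varepsilon},\ \ln\frac1\eta\Big\}\Big).$$
*The same formula, with $\varepsilon=\mu\omega+\delta$, holds for $(d_\chi,\eta)$-mLDP whenever $\delta\ge1$ and $\mu\omega\le\max\{\delta,K\}$.*

The term $\ln(1/\eta)$ shows that Theorem 1 needs a restriction on $\eta$.

## 5 CONCLUSION

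The cotype-2 constant limits one-round KDE under mLDP in every norm. For $l_p$ with $p>2$ and budgets of at least 1, it determines the logarithm of the number of users up to a constant factor. An ordinary LDP protocol attains this optimum, so giving up protection beyond one bandwidth changes only the constant.

Several questions remain. We have not determined the dependence on $\alpha$, or the optimum for a prescribed metric with $\delta<1$ or $\mu\omega\gg\max\{\delta,K\}$. The lower bound does not cover interactive protocols, or data confined to a known ball a few bandwidths wide. Our protocol uses ideal shared randomness and exponentially long lists, and we do not know an efficient version.

## References

A. Andoni. High frequency moments via max-stability. *ICASSP*, 2017.

A. Andoni, R. Krauthgamer, and I. Razenshteyn. Sketching and embedding are equivalent for norms. *STOC*, 2015.

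A. Backurs, Z. Lin, S. Mahabadi, S. Silwal, and J. Tarnawski. Efficiently computing similarities to private datasets. arXiv:2403.08917, 2024.

Z. Bar-Yossef, T. S. Jayram, R. Kumar, and D. Sivakumar. An information statistics approach to data stream and communication complexity. *Journal of Computer and System Sciences*, 2004.

M. Braverman and A. Rao. Information equals amortized communication. *FOCS*, 2011.

K. Chatzikokolakis, M. E. Andrés, N. E. Bordenabe, and C. Palamidessi. Broadening the scope of differential privacy using metrics. *PETS*, 2013.

B. Coleman and A. Shrivastava. A one-pass distributed and private sketch for kernel sums with applications to machine learning at scale. *CCS*, 2021.

M. Datar, N. Immorlica, P. Indyk, and V. S. Mirrokni. Locality-sensitive hashing scheme based on p-stable distributions. *SoCG*, 2004.

A. Edmonds, A. Nikolov, and J. Ullman. The power of factorization mechanisms in local and central differential privacy. *STOC*, 2020.

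B. Gorodissky and T. Wagner. Locality sensitive hashing for p-exponential kernels with applications to density estimation. arXiv:2610.05174, 2026.

P. Kairouz, K. Bonawitz, and D. Ramage. Discrete distribution estimation under local privacy. *ICML*, 2016.

C. T. Li and A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Transactions on Information Theory*, 2018.

V. A. Liskevich and M. A. Perelmuter. Analyticity of submarkovian semigroups. *Proceedings of the AMS*, 1995.

M. Mendel and A. Naor. Metric cotype. *Annals of Mathematics*, 2008.

A. Moitra and M. Saks. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

Y. Polyanskiy, A. T. Suresh, and Y. Wu. Sample complexity of population recovery. *COLT*, 2017.

M. Saks and X. Sun. Space lower bounds for distance approximation in the data stream model. *STOC*, 2002.

R. Špalek. A dual polynomial for OR. arXiv:0803.4516, 2008.

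J. Thaler, J. Ullman, and S. Vadhan. Faster algorithms for privately releasing marginals. *ICALP*, 2012.

T. Wagner. Learning from end user data with shuffled differential privacy over kernel densities. arXiv:2502.14087, 2025.

T. Wagner, Y. Naamad, and N. Mishra. Fast private kernel density estimation via locality sensitive quantization. *ICML*, 2023.

Y. Zhou, Y. Wang, L. Teng, Q. Huang, and C. Chen. Approximate kernel density estimation under metric-based local differential privacy. *UAI*, 2024.

## A NOTATION TABLE

| Symbol | Meaning |
|---|---|
| $n,\ m,\ K$ | Number of users, dimension, cotype-2 constant |
| $\kappa,\ \omega,\ \alpha$ | Profile, bandwidth, additive error |
| $\varepsilon,\ \eta$ | Privacy loss and failure probability at the bandwidth |
| $X,\ Z_t,\ \tau$ | Lattice embedding, displacement at jump rate $t$, largest rate |
| $T_z,\ T(t),\ A$ | Walk in one coordinate, product walk, half-step average |
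| $\Phi,\ \Delta$ | Potential of a state, distance between states |
| $r$ | Number of matched moments (Section 3), extrapolation parameter (Section 4) |
| $B,\ R',\ \varrho$ | Bound on scores, number of messages, retention probability of GRR |

## B MISSING PROOFS

### B.1 PROOF OF LEMMA 1

Given the set of nonzero coordinates of $Z_0$, their signs are independent and uniform. Adding the missing vectors with random signs cannot decrease the expected squared norm, so $\mathbb E\|X(Z_0)\|^2\le\rho^2$. Hence $\|X(Z_0)\|\le\rho/\sqrt\gamma$ with probability at least $1-\gamma$, which gives the first claim.

At rate $t_1$, no coordinate jumps with probability at most $e^{-t_1/2}=\gamma$. Otherwise, condition on the first jumping index $i$ and on all other coordinates. The $2J$ equally likely values of $X(Z_{t_1})$ are pairwise at distance at least $2D$, so at most one has norm below $D$. The expected kernel value is therefore at most $\gamma+1/(2J)+\gamma\le3\gamma$. ∎

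### B.2 PROOF OF LEMMA 2

A *state* is a pair $P=(u,W)\in\mathbb C\times(0,\infty)$. The function $\Phi$ is the perspective of the convex function $|u|^{1+\theta}$. It is thus convex and homogeneous of degree one, and hence subadditive. Put
$$h=u/W,\qquad H=h|h|^{(\theta-1)/2},$$
with $H=0$ if $h=0$. Then $\Phi(P)=W|H|^2$.

Let $E_W(s)=e^{-s/(2W)}\in L^2(0,\infty)$. Since $\langle E_W,E_{W'}\rangle=2WW'/(W+W')$, we have
$$\|E_W\|^2=W,\qquad \|E_W-E_{W'}\|^2=\frac{(W-W')^2}{W+W'}\le2\big(\sqrt W-\sqrt{W'}\big)^2. \tag{3}$$
Define $\Delta(P,P')=\|HE_W-H'E_{W'}\|$. It satisfies the triangle inequality.

**Step 1: merging two states lowers the potential.** We claim that
$$\Phi(P)+\Phi(P')-\Phi(P+P')\ge\frac\theta{16}\min\{W,W'\}\,|H-H'|^2. \tag{4}$$
Assume $W\le W'$, and split $P'$ into $(W/W')P'$ and the remainder. By subadditivity, the left side of (4) is at least
$$W\Big(|h|^{1+\theta}+|h'|^{1+\theta}-2\big|\tfrac{h+h'}2\big|^{1+\theta}\Big).$$
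Let $\ell=\max\{|h|,|h'|\}$, which we may assume is positive. The function $|h|^{1+\theta}$ is $C^1$, and its Hessian is at least $\theta\ell^{\theta-1}$ on the punctured disc of radius $\ell$. So the bracket is at least $\theta\ell^{\theta-1}|h-h'|^2/4$.

It remains to show $|H-H'|\le2\ell^{(\theta-1)/2}|h-h'|$. This is symmetric in $h$ and $h'$, so take $|h|=\ell$. Then $H-H'$ differs from $\ell^{(\theta-1)/2}(h-h')$ by a number of modulus
$$|h'|^{(1+\theta)/2}-|h'|\ell^{(\theta-1)/2}\le\ell^{(\theta-1)/2}(\ell-|h'|)\le\ell^{(\theta-1)/2}|h-h'|.$$
This proves (4).

**Step 2: a complex exchange raises the potential only slightly.** Let $|z|\le\zeta\le1/2$ and $\Xi=(z(u'-u),\ \zeta(W'-W))$. We claim that, for an absolute constant $C_1$,
$$\Phi(P+\Xi)+\Phi(P'-\Xi)-\Phi(P)-\Phi(P')\le C_1\zeta\,\Delta(P,P')^2. \tag{5}$$
By symmetry assume $\Phi(P)\ge\Phi(P')$. The case $\Phi(P)=0$ is trivial. Multiplying $u,u'$ by a nonzero complex number and $W,W'$ by a positive number scales both sides equally. So assume $P=(1,1)$, and write $\Delta=\|E_1-H'E_{W'}\|$.

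*Case $\Delta>1/100$.* We have $P+\Xi=((1-z)u,(1-\zeta)W)+(zu',\zeta W')$. Subadditivity gives
$$\Phi(P+\Xi)\le\frac{(1+\zeta)^2}{1-\zeta}\Phi(P)+\zeta\Phi(P')\le(1+7\zeta)\Phi(P)+\zeta\Phi(P').$$
The symmetric bound holds for $P'-\Xi$. The left side of (5) is thus at most $16\zeta\le16\cdot10^4\,\zeta\Delta^2$.

*Case $\Delta\le1/100$.* The distance from $E_1$ to the complex line through $E_{W'}$ is $|W'-1|/(W'+1)$, and this is at most $\Delta$. Hence $|W'-1|\le3\Delta$, and (3) gives $\|E_1-E_{W'}\|\le\Delta\sqrt{1+W'}$. Since $|H'|^2\le1/W'$,
$$|H'-1|=\|H'E_1-E_1\|\le\Delta+|H'|\,\|E_1-E_{W'}\|\le3\Delta .$$
Now $u'=W'\cdot H'\cdot|H'|^{(1-\theta)/(1+\theta)}$ is a product of three numbers within $3\Delta$ of 1. So $|u'-1|\le10\Delta$, and $|P-P'|\le11\Delta$ in the Euclidean norm of $\mathbb C\times\mathbb R$. Also $|\Xi|\le\zeta|P-P'|$.

For $s\in[0,1]$, the points $P+s\Xi$ and $P'-s\Xi$ therefore lie in the ball of radius $1/2$ about $(1,1)$. On this ball, the Hessian of $\Phi$ has norm at most an absolute constant $C_2$, uniformly in $\theta\in[0,1]$. Consequently
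$$\frac{d}{ds}\big[\Phi(P+s\Xi)+\Phi(P'-s\Xi)\big]\le C_2\big(|P-P'|+2|\Xi|\big)|\Xi|\le242\,C_2\,\zeta\Delta^2 .$$
Integrating over $s$ proves (5).

**Step 3: the distance between neighbouring states.** Let $W_a=Aw(a)$ and $P_a=(u(a),W_a)$, with associated numbers $H_a$. Put
$$o_a=\tfrac12\Big|\sqrt{w(a+\tfrac12)}-\sqrt{w(a-\tfrac12)}\Big|,\qquad\text{so that}\qquad (A\sqrt w)^2(a)=W_a-o_a^2 .$$
Define the finite sums
$$\Sigma=\sum_a\Phi(P_a),\qquad \mathcal E_1=\sum_a|H_a|^2o_a^2,\qquad \mathcal E_2=\sum_a\min\{W_a,W_{a+1}\}\,|H_a-H_{a+1}|^2 .$$
Since $(1-x)^{-\theta}\ge1+\theta x$ for $x\in[0,1)$,
$$\sum_a\Phi\big(u(a),(A\sqrt w)^2(a)\big)\ge\Sigma+\theta\mathcal E_1. \tag{6}$$

The number $\sqrt{W_a}$ lies between the two numbers $\sqrt{w(a\pm\frac12)}$. Hence $|\sqrt{W_a}-\sqrt{W_{a+1}}|\le2(o_a+o_{a+1})$. Name two neighbouring states $P,P'$ so that $W\le W'$, and let $o,o'$ be their values of $o_a$. By (3) and $o\le\sqrt W$,
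$$\Delta(P,P')\le\sqrt W\,|H-H'|+2\sqrt2\,|H'|(o+o')\le4\big(\sqrt W\,|H-H'|+|H|o+|H'|o'\big).$$
Squaring and summing gives $\sum_a\Delta(P_a,P_{a+1})^2\le48(\mathcal E_2+2\mathcal E_1)$. The triangle and Cauchy–Schwarz inequalities along a path of length $|b|$ then give
$$\mathbb E\sum_a\Delta(P_a,P_{a+b})^2\le48V(\mathcal E_2+2\mathcal E_1). \tag{7}$$

**Step 4: combining the bounds.** Let $\Xi_{a,b}$ be the increment of Step 2 for the pair $(P_a,P_{a+b})$. Then
$$\big(T_zu(a),T_\zeta Aw(a)\big)=\tfrac12P_a^{\rm step}+\tfrac12P_a^{\rm jump},$$
where
$$P_a^{\rm step}=\tfrac14(P_{a-1}+P_a)+\tfrac14(P_a+P_{a+1}),\qquad P_a^{\rm jump}=\mathbb E\,[P_a+\Xi_{a,b}].$$
By subadditivity and (4),
$$\sum_a\Phi(P_a^{\rm step})\le\frac12\sum_a\Phi(P_a+P_{a+1})\le\Sigma-\frac{\theta\mathcal E_2}{32}.$$
By convexity, the symmetry of $b$, (5) and (7),
$$\sum_a\Phi(P_a^{\rm jump})\le\frac12\,\mathbb E\sum_a\big[\Phi(P_a+\Xi_{a,b})+\Phi(P_{a+b}-\Xi_{a,b})\big]\le\Sigma+24C_1\zeta V(\mathcal E_2+2\mathcal E_1).$$
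Take $c_0=\min\{1/2,\ 1/(768C_1)\}$, so that $24C_1\zeta V\le\theta/32$. By convexity, the left side of the lemma is at most the average of the last two bounds, which is at most $\Sigma+\theta\mathcal E_1/32$. Comparing with (6) finishes the proof. ∎

### B.3 PROOF OF LEMMA 3

We may assume $w>0$, by adding a positive function of arbitrarily small sum. Put $\theta=|t|/\tau$ and $\zeta_i=c_0\theta/V_i$. By (1), $|t\lambda_i|\le\zeta_i$.

Let $A_i$ be the half-step average in coordinate $i$. Acting in that coordinate, put $\Pi_i=T_{\zeta_i}A_i$ and $G_iw=(A_i\sqrt w)^2$. The operators $G_i$ are monotone and commute with each other. The function $(x,y)\mapsto(\sqrt x+\sqrt y)^2/4$ is concave and $\Pi_i$ is an averaging operator, so $\Pi_iG_lw\le G_l\Pi_iw$ for $l\ne i$.

Let $u_i$ be the result of applying the first $i$ factors of $T(t)$ to $u$. Write $G_{>i}$, $\Pi_{\le i}$ and so on for the corresponding products. Since $\Phi$ decreases in its second argument,
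$$\sum\Phi(u_i,\ G_{>i}\Pi_{\le i}w)\le\sum\Phi(u_i,\ \Pi_iG_{>i}\Pi_{<i}w)\le\sum\Phi(u_{i-1},\ G_{\ge i}\Pi_{<i}w).$$
The second inequality is Lemma 2 on each line in direction $i$. Chain these inequalities over $i$, and put $W=\Pi_{\le M}w$. This gives
$$\sum\Phi(T(t)u,W)\le\sum\Phi\big(u,(A\sqrt w)^2\big)\le\Gamma^\theta\|u\|_1 .$$
As $\|W\|_1=\|w\|_1$, Hölder's inequality yields
$$\|T(t)u\|_1\le\big(\Gamma^\theta\|u\|_1\big)^{\frac1{1+\theta}}\|w\|_1^{\frac\theta{1+\theta}}\le\Gamma^\theta\big(\|u\|_1+\|w\|_1\big).\qquad∎$$

### B.4 PROOF OF LEMMA 4

For the finitely many $a\in Q_1\cup Q_2$, let $f_a$ be the density of $P_{j,X(a)}$ with respect to a common dominating measure. Let $\xi$ be uniform on $\{\pm\frac12\}^M$, and call $\xi$ *short* if $\|X(\xi)\|\le1$. Since $\mathbb E\|X(\xi)\|^2=\rho^2/4$, it is short with probability at least $3/4$.

Put $\Gamma=8e^\varepsilon$. For $a\in Q_1$, call an outcome $y$ *bad for $a$* if
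$$f_a(y)>\Gamma\Big(\mathbb E_\xi\sqrt{f_{a+\xi}(y)}\Big)^2.$$
Let $E_\xi=\{y:f_a(y)>2e^\varepsilon f_{a+\xi}(y)\}$. For short $\xi$, privacy gives $P_{j,X(a)}(E_\xi)\le\frac12P_{j,X(a)}(E_\xi)+\eta$, so $P_{j,X(a)}(E_\xi)\le2\eta$.

A bad $y$ belongs to $E_\xi$ for at least half of all $\xi$. So with probability at least $1/4$, $\xi$ is short and $y\in E_\xi$. By Fubini's theorem, the bad outcomes have $P_{j,X(a)}$-probability at most $8\eta$.

Let $u_y(a)=f_a(y)$ if $a\in Q_1$ and $y$ is not bad for $a$, and let $u_y(a)=0$ otherwise. Let $w_y(a)=f_a(y)$ on $Q_2$ and $w_y(a)=0$ elsewhere. Then $u_y\le\Gamma(A\sqrt{w_y})^2$. Define
$$F(t)(a,y)=\frac{T(t)u_y(a)}{|Q_0|},\qquad a\in Q_0 .$$
For $t\in[0,\tau]$, the density of $(a,S,Y_j)$ is $\mathbb Ef_{a+Z_t}(y)/|Q_0|$, and $a+Z_t$ always lies in $Q_1$. Removing the bad outcomes loses mass at most $8\eta$, which is claim 1.

For claim 2, apply Lemma 3 for each $y$ and integrate:
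$$\|F(t)\|_1\le\Gamma^{|t|/\tau}\,\frac{|Q_1|+|Q_2|}{|Q_0|}\le4\Gamma^{|t|/\tau}.\qquad∎$$

### B.5 PROOF OF LEMMA 5

Let $L_0=1+4/\gamma$, and consider the $r+2$ nodes $0,1,L_0,4L_0,\dots,r^2L_0$. Give node $s$ a weight $c(s)$ proportional to $1/\prod_{s'\ne s}(s-s')$, normalized so that $c(0)=1$. These are divided-difference weights, so they annihilate all polynomials of degree at most $r$. Direct computation gives
$$c(1)=-\prod_{l=1}^r\frac{l^2L_0}{l^2L_0-1}\le-1,\qquad |c(j^2L_0)|=\frac1{j^2L_0-1}\cdot\frac{2\,(r!)^2}{(r-j)!\,(r+j)!}\le\frac2{j^2(L_0-1)} .$$
The nodes other than 0 and 1 thus have total absolute weight at most $4/(L_0-1)=\gamma$. The positive and negative parts of $c$ have the same mass, which lies in $[1,1+\gamma]$. Normalize them to probability distributions and multiply the nodes by $t_1$ to obtain $\pi_0$ and $\pi_1$. ∎

### B.6 PROOF OF THEOREM 1

Let $r=\lceil2\log_2(40n)\rceil$, $t_*=10t_1r^2/\gamma$ and $\Gamma=8e^\varepsilon$. Suppose for a contradiction that
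$$t_*\le\tau\qquad\text{and}\qquad\Gamma^{t_*/\tau}\le2^{r/2}. \tag{8}$$
Under hypothesis $i\in\{0,1\}$, draw $a$ uniformly from $Q_0$ and set $q=X(a)$. Then, independently for each user, draw a rate $t\sim\pi_i$ and give her the point $X(a+Z_t)$.

*The hypotheses are close.* Fix a user $j$, and expand the polynomial of Lemma 4 as $F(t)=\sum_lF_lt^l$. Cauchy's formula on the circle $|t|=t_*$ gives $\|F_l\|_1\le4\cdot2^{r/2}t_*^{-l}$. The $l$-th moments of $\pi_0$ and $\pi_1$ agree for $l\le r$, and they always differ by at most $(t_*/2)^l$. Hence
$$\Big\|\int F\,d\pi_0-\int F\,d\pi_1\Big\|_1\le4\cdot2^{r/2}\sum_{l>r}2^{-l}=4\cdot2^{-r/2}.$$
The two laws of $(a,S,Y_j)$ are therefore within total variation distance $8\eta+2\cdot2^{-r/2}\le1/(10n)$.

The reports are independent given $(a,S)$. Switching the users from $\pi_0$ to $\pi_1$ one at a time shows that the two laws of $(a,S,Y_1,\dots,Y_n)$ are within distance $1/10$.

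*The protocol distinguishes them.* By Lemmas 1 and 5, $\mathbb E\,\mathrm{KDE}_{\mathcal D}(q)$ is at least $1-3\gamma$ under hypothesis 0 and at most $4\gamma$ under hypothesis 1. By Markov's inequality and the choice of $\gamma$, the density exceeds $\frac12+\alpha$ with probability at least $9/10$ in the first case. It is below $\frac12-\alpha$ with probability at least $9/10$ in the second.

The server's answer thus exceeds $1/2$ with probability at least $\frac23\cdot\frac9{10}=0.6$ under hypothesis 0, and at most $0.4$ under hypothesis 1. This contradicts the distance bound of $1/10$.

So (8) fails. By (1), either $r^2\ge c'K^2$ or $r(\varepsilon+\ln8)\ge c'K^2$, where $c'>0$ depends only on $\kappa$ and $\alpha$. Both $r$ and $\ln8$ are $O(\ln2n)$, and the theorem follows. ∎

### B.7 PROOF OF LEMMA 6

**Case $p=\infty$.** Choose constants $s^{(j)}>0$ with $\kappa(s^{(j)})=j/(N+1)$, and put $c_j=1/(N+1)$. The step function $\kappa_N(t)=\sum_jc_j\mathbf 1\{t<s^{(j)}\}$ is within $1/(N+1)$ of $\kappa$.

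Let $g$ be uniform on $(-h,h)$ with $0<h<1$, let $\nu$ be uniform on $(-1,1)$, and let $\theta=1$. With $t=\|z\|_\infty$,
$$\kappa_N\big(t/(1-h)\big)\le\sum_jc_j\prod_i\varphi_j(z_i)\le\kappa_N\big(t/(1+h)\big).$$
The function $u\mapsto\kappa(e^u)$ is uniformly continuous, so the first claim holds for large $N$ and small $h$. The second holds because $\psi_j\le1/h$ and $m=K^2$.

**Case $p<\infty$.** The function $y\mapsto\kappa((-\ln y)^{1/p})$ extends continuously to $[0,1]$ and vanishes at 0. By Weierstrass's theorem, $\kappa(t)$ is uniformly within $\alpha/32$ of some sum $\sum_{j=1}^Nc_je^{-jt^p}$.

Let $s^{(j)}=(E/j)^{1/p}$ with $E$ standard exponential. Let $g=\nu$ be proportional to $(1-y^2)_+^{h}$ for a large $h>p+1$, and let $\theta=1/(2h)$. Put $U=(1-Y)^{-p}$. By the symmetry of $Y$,
$$\varphi_j(u)=\Pr\big[|u|/s^{(j)}<1-Y\big]=\mathbb Ee^{-j|u|^pU}.$$
With $x=j\|z\|_p^p>0$, Jensen's inequality places $\varphi_j(z_i)$ between $e^{-j|z_i|^p\mathbb EU}$ and $(\mathbb Ee^{-xU})^{j|z_i|^p/x}$. Hence
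$$e^{-x\,\mathbb EU}\le\prod_i\varphi_j(z_i)\le\mathbb Ee^{-xU},$$
and this also holds when $z=0$.

The variable $(1-Y)/2$ is $\mathrm{Beta}(h+1,h+1)$. So as $h\to\infty$, $U\to1$ in probability, and $\mathbb EU\to1$ by the formula for Beta moments. Also $|e^{-xv}-e^{-x}|\le\min\{1,|\ln v|\}$ for $x\ge0$ and $v>0$. Both bounds therefore tend to $e^{-x}$ uniformly in $x$. A sufficiently large $h$, independent of $m$, gives the first claim.

For the second, let $f(t)=\int_{-1}^1g(y-t)^{1+\theta}g(y)^{-\theta}dy$. The function $g^{1+\theta}$ is $C^2$ with compact support, and $g^{-\theta}\propto(1-y^2)^{-1/2}$ is integrable on $(-1,1)$. So $f''$ is bounded. Since $f$ is even and $f(0)=1$, we get $f(t)\le1+O(t^2)$. Thus
$$\psi_j(u)\le1+O\big(u^2j^{2/p}\,\mathbb E[E^{-2/p}]\big),$$
and the last expectation is finite because $p>2$. Summing over the coordinates proves the claim. ∎

### B.8 PROOF OF LEMMA 7

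Condition on $I$ and the scales. The map $(y,t)\mapsto(y,t/g_x(y))$ sends the points with $g_x(y)>0$ to a Poisson process of intensity $g_x(y)\,dy\,dt$. So the selected point $(y^*,t^*)$ has $y^*\sim g_x$, and $E^*=t^*/g_x(y^*)$ is an independent standard exponential variable.

Let $Q^\circ=\mathbf 1\{\nu_q(y^*)>0\}$. The differences $y_i^*-q_i/s_i$ are independent, and each is distributed as $z_i/s_i+Y$. Averaging over $I$ and the scales gives
$$\mathbb EQ^\circ=\prod_i\big(1-\beta_l+\beta_l\varphi_j(z_i)\big).$$

Call the points with $t\le\Lambda\nu_q(y)$ the *list*. Its expected size is $\Lambda$. If $Q^\circ=0$, the selected point is not in the list. The labels are independent of the locations, so $\Pr[Q=1,Q^\circ=0]\le\Lambda/R$.

If $Q^\circ=1$ and $Q=0$, then $E^*g_x(y^*)/\nu_q(y^*)>\Lambda$. Apply Markov's inequality to the $\theta$-th power, using $\mathbb E(E^*)^\theta\le1$:
$$\Pr[Q=0,Q^\circ=1]\le\Lambda^{-\theta}\prod_i\big(1-\beta_l+\beta_l\psi_j(z_i)\big)\le\Lambda^{-\theta}e^{C\beta_l(K^2+\|z\|_2^2)}.\qquad∎$$

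### B.9 PROOF OF LEMMA 8

*The polynomial.* For $x\ge1$ we have $\mathrm{Ch}_d(x)\ge\frac12(x+\sqrt{x^2-1})^d$. So the denominator in (2) is at least $\frac12(1+1/r)^d\ge1/\gamma'$. The polynomial in (2) therefore equals 1 at $y=1$ and has modulus at most $\gamma'$ on $[0,1-r^{-2}]$.

By the Chebyshev recurrence, the absolute values of the coefficients of $\mathrm{Ch}_d$ sum to at most $3^d$. Since $r\ge2$, we get $\sum_l|a_l|\le4^d$, and so $B=e^{O(r)}$. Also $\beta_l\le d/r^2=O(1/r)$.

*Extrapolation.* Fix $j$. Let $N_j$ count the successes in independent trials with probabilities $1-\varphi_j(z_i)$, $i=1,\dots,m$. Then
$$\sum_la_l\prod_i\big(1-\beta_l+\beta_l\varphi_j(z_i)\big)=\sum_la_l\,\mathbb E(1-\beta_l)^{N_j}=\mathbb E\sum_la_l\big((1-r^{-2})^{N_j}\big)^l. \tag{9}$$
This is within $\gamma'$ of $\Pr[N_j=0]=\prod_i\varphi_j(z_i)$.

*Parameters.* Set
$$\Lambda^\theta=\frac{32B}\alpha\exp\big(C\beta_d(1+4D^2)K^2\big),\qquad R=\Big\lceil\frac{32B\Lambda}\alpha\Big\rceil .$$
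Then $\ln R=O(r+K^2/r)$, and the error in Lemma 7 is at most $\alpha/(16B)$ when $\|z\|_2\le2DK$.

By Hoeffding's inequality, we can choose $L=O(r)$ so that $\Pr[G=0]\le\alpha/(16B)$ when $\|z\|_2\le DK$, and $\Pr[G=1]\le\alpha/(16B)$ when $\|z\|_2\ge2DK$. Thus $\ln R'=O(r+K^2/r)$.

*Bias.* Put $\sigma_0=B\,\mathrm{sign}(c_ja_l)\,Q$, so that $\mathbb E\sigma=\mathbb EG\cdot\mathbb E\sigma_0$ by independence. For $\|z\|_2\le2DK$, Lemma 6, (9) and Lemma 7 give $|\mathbb E\sigma_0-k(x,q)|\le3\alpha/16$. For $\|z\|_2>DK$ we have $\|z\|_p>D$, and so $k(x,q)\le\alpha/16$. There are three cases.

- If $\|z\|_2\le DK$, the bias is at most $3\alpha/16+\alpha/16$.
- If $DK<\|z\|_2\le2DK$, then $|\mathbb E\sigma|\le4\alpha/16$, and the bias is at most $5\alpha/16$.
- If $\|z\|_2>2DK$, then $|\mathbb E\sigma|\le\alpha/16$, and the bias is at most $2\alpha/16$. ∎

### B.10 PROOF OF THEOREM 2

Given the seed, $\hat\sigma$ is an unbiased estimate of the score of the true message. For $\varepsilon\ge1$,
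$$|\hat\sigma|\le\frac{2B}\varrho=2B\Big(1+\frac{R'}{e^\varepsilon-1}\Big)\le2B\big(1+2R'e^{-\varepsilon}\big).$$
By Lemma 8, $\ln R'\le C_3(r+K^2/r)$ for a constant $C_3$. Take
$$r=2+\big\lceil\min\{K,\ C_3K^2/\varepsilon\}\big\rceil=O\Big(1+\frac{K^2}{K+\varepsilon}\Big).$$
If $r\ge K$, then $\ln R'\le2C_3r$. If $r\ge C_3K^2/\varepsilon$, then $\ln R'\le\varepsilon+C_3r$. In both cases $|\hat\sigma|\le e^{O(r)}$.

The users' estimates are independent, and each has bias at most $\alpha/2$. By Chebyshev's inequality, their average is within $\alpha$ of $\mathrm{KDE}_{\mathcal D}(q)$ with probability at least $2/3$ once $n\ge12(2B/\varrho)^2/\alpha^2$. This threshold is $e^{O(r)}$. ∎

### B.11 PROOF OF COROLLARY 1

For the lower bound, either $n>1/(160\eta)$ or Theorem 1 applies. In the second case,
$$\ln2n=\Omega\big(\min\{K,K^2/\varepsilon\}\big)=\Omega\big(K^2/(K+\varepsilon)\big).$$
Since $\ln2n\ge\ln2$ always holds, both cases give the stated bound.

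For the upper bound, Theorem 2 supplies the first term of the minimum. For the second, when $\eta>0$, let the seed select each user independently with probability $\eta$. Selected users send their points, and the others send nothing. The privacy loss of each user is zero outside a set of seeds of probability $\eta$. The estimate $(\eta n)^{-1}\sum_{j\text{ selected}}k(x_j,q)$ is unbiased and has variance at most $1/(\eta n)$, so $n\ge3/(\alpha^2\eta)$ suffices.

For $(d_\chi,\eta)$-mLDP, use the lower bound with $\varepsilon=\mu\omega+\delta$ and Theorem 2 with budget $\delta$. If $\mu\omega\le\max\{\delta,K\}$, then $K+\delta\le K+\varepsilon\le2(K+\delta)$, so the two bounds match. ∎
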